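# Gaussian limits for predictive distributions of exchangeable indicators

Claude

*Autonomous unpublished manuscript*

**Abstract.** For exchangeable indicators $(X_n)$, let $V$ be the limit of the frequency $\overline X_n$, $\pi$ the law of $V$, and
$$C_n=\sqrt n\,\{\overline X_n-E(X_{n+1}\mid X_1,\dots,X_n)\}.$$
Berti, Crimaldi, Pratelli and Rigo proved that, if $\pi$ has no singular continuous part, $C_n$ converges stably to $\mathcal N\big(0,\theta(V)V(1-V)\big)$, where $\theta$ is the indicator of the atoms of $\pi$. We determine all the Gaussian stable limits of $C_n$. Each has this form for some Borel function $\theta:[0,1]\to[0,1]$, and every such $\theta$ is realized by a nonatomic prior with full support. For the priors we construct, the whole rescaled posterior converges stably as well. Its limit is the spectral measure of an explicit random Jacobi matrix with independent entries.

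*2020 Mathematics Subject Classification.* 60G09, 60F05, 60G57, 62F15.

*Key words and phrases.* Exchangeability – Jacobi matrix – Multiplicative chaos – Predictive distribution – Singular prior – Stable convergence.

## 1. Introduction and motivations

A forecaster who regards the indicators $X_1,X_2,\dots$ as exchangeable predicts the next one by $E(X_{n+1}\mid\mathcal G_n)$, where $\mathcal G_n=\sigma(X_1,\dots,X_n)$. The frequency $\overline X_n=\frac1n\sum_{i\le n}X_i$ is a simple substitute, and its error is measured by
$$C_n=\sqrt n\,\{\overline X_n-E(X_{n+1}\mid\mathcal G_n)\}.$$

Let $V=\limsup_n\overline X_n$, and call its law $\pi$ the *prior*. Berti, Crimaldi, Pratelli and Rigo ([3, Theorem 2], [4, Corollary 4]) proved that, when $\pi$ has no singular continuous part,
$$C_n\longrightarrow\mathcal N\big(0,\ \theta(V)\,V(1-V)\big)\quad\text{stably},\tag{1}$$
with $\theta=1$ on the atoms of $\pi$ and $\theta=0$ elsewhere. Since $C_n=E\big(\sqrt n(\overline X_n-V)\mid\mathcal G_n\big)$, this is an all-or-nothing result. Asymptotically, the forecaster detects either the whole sampling error or none of it.

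This paper asks how far (1) can be extended. Can a fixed prior detect, say, one third of the sampling variance, with a Gaussian limit?

Our main result (Theorem 6) answers the question completely. Every Gaussian stable limit of $C_n$ has the form (1) for a Borel function $\theta:[0,1]\to[0,1]$. Conversely, **every Borel function $\theta:[0,1]\to[0,1]$ occurs in (1) for some nonatomic prior with full support**. The prior can be made to charge each of countably many prescribed sets of positive Lebesgue measure. It does not depend on $n$, and convergence holds along the full sequence.

For these priors we also find the limit of the conditional law of $\sqrt n(\overline X_n-V)$ given $\mathcal G_n$ (Theorem 1). Given $V$, if $t=\theta(V)$ lies in $(0,1)$, the limit is the spectral measure of
$$\sqrt{t\,V(1-V)}\begin{pmatrix}N_1&\sqrt{\gamma_1}&&\\ \sqrt{\gamma_1}&N_2&\sqrt{\gamma_2}&\\ &\sqrt{\gamma_2}&N_3&\ddots\\ &&\ddots&\ddots\end{pmatrix}.$$
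Here the $N_j$ are standard Gaussian, $\gamma_j$ is gamma with shape $j/t-1$ and scale 1, and all are independent. In this case the posterior mean has Gaussian fluctuations, although the posterior is not asymptotically Gaussian.

We add three remarks on earlier work.

(i) It is conjectured in [3, 4] that singular continuous priors give non-null stable limits. We construct singular continuous priors with explicit non-null limits. We do not claim convergence for every prior, and we do not classify non-Gaussian limits.

(ii) Limits of the form (1) with other constants $\theta$ are known for randomly reinforced urns [5, Example 3.5], but those sequences are in general not exchangeable. For additive Gaussian noise, Wu and Verdú [12] studied the analogue of $EC_n^2$. They related it to the dimension of the prior and found oscillations for self-similar priors. We know of no earlier exchangeable example of (1) with $0<\theta<1$.

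(iii) Our priors are realizations of Kahane's multiplicative chaos [10], with an intensity that varies with position and scale. The choice was suggested by Fyodorov, Le Doussal and Rosso [9]. Using a nonrigorous replica computation, they predicted that the barycentre of a subcritical chaos in a fixed Gaussian window is Gaussian. That prediction averages over the chaos, whereas here one realization is fixed and only the data are random. The matrix above is a variant of the Dumitriu–Edelman model [8], in the semi-infinite form of [6], where the shapes are $j/t$. Chhaibi and Najnudel [7] proved an exact link between chaos and the analogous model on the circle, and anticipated one on the line.

## 2. Stable convergence and Jacobi matrices

We write $\mu(f)=\int f\,d\mu$. Lebesgue measure on $[0,1]$ is $\lambda$, and $\mathcal P$ is the space of Borel probabilities on $\mathbb R$ with the weak topology. The identity function on $\mathbb R$ is written $z$, and $\mathcal N(a,0)=\delta_a$.

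Let $Y_n$ be random variables on $(\Omega,\mathcal A,P)$ with values in a Polish space, and $N$ a random probability measure on that space. Following Rényi [11], $Y_n\to N$ *stably* means that $E(I_Hf(Y_n))\to E(I_HN(f))$ for all $H\in\mathcal A$ and all bounded continuous $f$. The indicator $I_H$ can then be replaced by any integrable random variable.

A *Jacobi matrix* $J$ is a symmetric tridiagonal matrix with diagonal entries $a_j\in\mathbb R$ and off-diagonal entries $b_j\ge0$. Its *spectral measure* is the probability with moments $m_r=(J^r)_{11}$. It is uniquely defined if $J$ is finite, if some $b_j$ vanishes, or if $\sum_j1/b_j=\infty$; see [1]. Its mean is $a_1$ and its variance is $b_1^2$. More generally,
$$m_{2j-1}=b_1^2\cdots b_{j-1}^2\,a_j+\dots,\qquad m_{2j}=b_1^2\cdots b_{j-1}^2\,b_j^2+\dots,\tag{2}$$
where the omitted terms are polynomials in the earlier members of the list $a_1,b_1^2,a_2,b_2^2,\dots$

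Suppose $b_1,\dots,b_{K-1}>0$. The $K\times K$ corner of $J$ has spectral measure $\rho=\sum_{i\le K}w_i\delta_{x_i}$, where $x_1<\dots<x_K$ are its eigenvalues and $w_i>0$. The moments of $\rho$ up to order $2K-1$ are those of $J$. We use three classical facts; see [1] and [8, Section 2].

* **(J1)** The map $(a,b)\mapsto(x,w)$ is a diffeomorphism. It carries Lebesgue measure in the coordinates $(a_j,\log b_j^2)$ to a constant multiple of $dx_1\cdots dx_K\,dw_1\cdots dw_{K-1}/(w_1\cdots w_K)$.
* **(J2)** $D:=\prod_{j<K}b_j^{2(K-j)}=\prod_iw_i\prod_{i<j}(x_i-x_j)^2$.
* **(J3)** $h:=\prod_{j<K}b_j^2=\rho(R^2)$, where $R$ is the monic orthogonal polynomial of degree $K-1$ for $\rho$.

For $t\in[0,1]$, let $J_t$ be the infinite Jacobi matrix with independent entries
$$a_j\sim\mathcal N(0,t),\qquad b_j^2\sim\text{gamma with shape }j/t-1\text{ and scale }t.$$
By convention, $b_j^2=j$ if $t=0$, and $b_1=0$ if $t=1$. Since $b_j^2/j\to1$ a.s., the spectral measure is well defined. For $\sigma\ge0$, let $\mathcal L(t,\sigma^2)$ denote the law on $\mathcal P$ of the spectral measure of $\sigma J_t$.

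## 3. Main results

From now on, $(X_n)$ is an exchangeable sequence of indicators on $(\Omega,\mathcal A,P)$ with prior $\pi$. We set
$$s(x)=x(1-x),\qquad W_n=\sqrt n(\overline X_n-V),\qquad \nu_n=P(W_n\in\cdot\mid\mathcal G_n).$$
Then $\nu_n$ is a $\mathcal P$-valued function of $\overline X_n$, and $C_n=\nu_n(z)$.

The two extreme members of the family $\mathcal L$ are familiar. The spectral measure of $\sigma J_0$ is $\mathcal N(0,\sigma^2)$, and that of $\sigma J_1$ is a point mass at a $\mathcal N(0,\sigma^2)$ variable. With $\sigma^2=s(V)$, these are the two behaviours of $\nu_n$ found in [3, Theorem 1], for absolutely continuous and for discrete priors respectively. The next result produces all the intermediate ones.

**Theorem 1.** *Let $\theta:[0,1]\to[0,1]$ be Borel, and let $B_1,B_2,\dots\subset[0,1]$ be Borel sets of positive Lebesgue measure. There is a nonatomic prior $\pi$, with support $[0,1]$ and $\pi(B_j)>0$ for all $j$, under which*
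$$\nu_n\longrightarrow\mathcal L\big(\theta(V),s(V)\big)\quad\text{stably}.$$

The proof needs four lemmas. The first characterizes $\mathcal L(t,\sigma^2)$ by an identity of Stein type. For smooth functions $\varphi,f$ and for $\rho\in\mathcal P$, put
$$[\varphi,f](y,z)=\frac{\varphi(y)f(z)-\varphi(z)f(y)}{z-y},\qquad B_\rho(\varphi,f)=\iint[\varphi,f]\,d\rho\,d\rho,$$
where the bracket is extended by continuity to $y=z$. Given $f_1,\dots,f_r$ with $r\ge0$, put
$$G(\rho)=\prod_{j=1}^r\rho(f_j),\qquad\psi_\rho=\sum_{j=1}^r\big(f_j-\rho(f_j)\big)\prod_{i\ne j}\rho(f_i).$$

**Lemma 2.** *Let $t\in[0,1]$ and $\sigma>0$. Let $\rho$ be a random element of $\mathcal P$ with $E\rho(|z|^d)<\infty$ for all $d\ge1$. Then $\rho$ has law $\mathcal L(t,\sigma^2)$ if and only if*
$$E\big\{G(\rho)\,\rho(z\varphi-\sigma^2\varphi')\big\}=t\sigma^2\,E\,B_\rho(\varphi,\psi_\rho)\tag{3}$$
*for all $r\ge0$ and all monomials $\varphi,f_1,\dots,f_r$.*

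*Proof.* By scaling, take $\sigma=1$. Write $m_d=\rho(z^d)$.

We first show that (3) has at most one solution in law. For $\varphi=z^{d-1}$ and $f_j=z^{d_j}$, it expresses $E(m_dm_{d_1}\cdots m_{d_r})$ through expectations of products of moments whose indices sum to $d+\sum_jd_j-2$. By induction, all these expectations are determined. They are the mixed moments of the measures $E\rho^{\otimes r}$. For $r=0$, (3) reads $Em_d=(d-1)Em_{d-2}$, so $E\rho=\mathcal N(0,1)$. Hence each $E\rho^{\otimes r}$ has finite exponential moments and is determined by its moments. These measures determine the law of $\rho$.

It remains to check (3) for the spectral measure of $J_t$. Fix $\varphi,f_1,\dots,f_r$. The odd moments of $a_j$ vanish, and
$$Ea_j^{2d}=(2d-1)!!\,t^d,\qquad Eb_j^{2d}=\prod_{i=0}^{d-1}\big(j+(i-1)t\big).$$
Thus both sides of (3) are polynomials in $t\in[0,1]$, and it suffices to treat small $t>0$. Choose $K\ge2$ such that $\varphi$ and the $f_j$ have degree at most $2K-2$. We may then replace $\rho$ by the spectral measure $\sum_iw_i\delta_{x_i}$ of the $K\times K$ corner.

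For such a measure, separating diagonal and off-diagonal terms gives
$$B_\rho(\varphi,f)=\sum_iw_i\{w_i\varphi(x_i)f'(x_i)+v_if(x_i)\},\qquad v_i=-w_i\varphi'(x_i)+2\sum_{j\ne i}\frac{w_j\varphi(x_j)}{x_i-x_j}.$$
Let $\bar v=\sum_iw_iv_i=B_\rho(\varphi,1)$. Define a vector field $U$ by
$$Ux_i=w_i\varphi(x_i),\qquad U\log w_i=v_i-\bar v.$$
It preserves $\sum_iw_i=1$ and satisfies $U\rho(f)=B_\rho(\varphi,f-\rho(f))$. In particular, $UG=B_\rho(\varphi,\psi_\rho)$.

We compute the divergence of $U$ for the measure in (J1). Write $w_i=e^{\xi_i}/\sum_je^{\xi_j}$. That measure is then Lebesgue measure in $x$ and in $\xi$ modulo common translations. Since $v_i$ is linear in $w$, we have $\partial v_i/\partial\xi_i=-w_i\varphi'(x_i)-w_iv_i$. Therefore
$$\operatorname{div}U=\rho(\varphi')-\rho(\varphi')-\bar v=-\bar v.$$

With respect to the same measure, the corner of $J_t$ has a density $g$ given by
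$$\log g=\text{const}+\frac1t\Big\{K\log h-\log D-\frac12\sum_ix_i^2\Big\}-\log h.$$
Here we used $\sum_ja_j^2+2\sum_jb_j^2=\sum_ix_i^2$. Clearly $U(\frac12\sum_ix_i^2)=\rho(z\varphi)$. When (J2) is differentiated the two double sums cancel, leaving
$$U\log D=-\rho(\varphi')-K\bar v.$$

To differentiate $h$, write $\varphi=\varphi_1\varphi_2$ with both factors of degree at most $K-1$. Then
$$[\varphi,R^2](y,z)=[\varphi_1,R](y,z)\,\varphi_2(y)R(z)+[\varphi_2,R](y,z)\,\varphi_1(z)R(y).$$
Each $[\varphi_i,R]$ has degree at most $K-2$ in each variable, so $B_\rho(\varphi,R^2)=0$ by orthogonality. The variation of $R$ along $U$ also has degree at most $K-2$, and is orthogonal to $R$. Hence (J3) gives $Uh=B_\rho(\varphi,R^2-h)=-h\bar v$. Altogether,
$$U\log g+\operatorname{div}U=-\frac1t\,\rho(z\varphi-\varphi').$$

It follows that
$$t\operatorname{div}(gGU)=g\,\{tB_\rho(\varphi,\psi_\rho)-G\,\rho(z\varphi-\varphi')\}.$$
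We integrate in the coordinates $(a_j,\log b_j^2)\in\mathbb R^{2K-1}$. For $d\le2K-1$, $Um_d$ is a polynomial in $m_1,\dots,m_{2K-1}$. By (2), the components of $U$ are therefore polynomials in $a_j,b_j^2,b_j^{-2}$, and they do not depend on $t$. For small $t$, both $gGU$ and its divergence are integrable. The divergence then has integral zero, which is (3). □

The second lemma allows us to work along a sparse sequence, and with convergence in distribution only.

**Lemma 3.** *Let $\pi$ be any prior.*

(a) *If $Y_n$ is a function of $\overline X_n$ and the $Y_n$ are uniformly bounded, then $E(I_HY_n)-E(P(H\mid V)Y_n)\to0$ for all $H\in\mathcal A$.*

(b) *Let $n_m\uparrow\infty$ with $n_{m+1}/n_m\to1$, and let $N$ be a probability kernel from $[0,1]$ to $\mathcal P$. If $(\overline X_{n_m},\nu_{n_m})$ converges in distribution to $\pi(dx)N(x,d\rho)$, then $\nu_n\to N(V,\cdot)$ stably.*

*Proof.* The $\sigma$-fields $\mathcal S_n=\sigma(\overline X_n,\overline X_{n+1},\dots)$ decrease to $\sigma(V)$ modulo null sets, by the theorems of de Finetti and Hewitt–Savage. Hence $P(H\mid\mathcal S_n)\to P(H\mid V)$ in $L^1$, which proves (a).

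For (b), let $\pi_n=P(V\in\cdot\mid\mathcal G_n)$, and let $\mathrm{kl}(x,p)$ be the relative entropy between Bernoulli laws. Among $\mathcal G_i$-measurable variables $p$, the quantity $E\,\mathrm{kl}(V,p)$ is minimized by $E(V\mid\mathcal G_i)$. Compare with $p=(i\overline X_i+1)/(i+2)$, and use $E\{V/(i\overline X_i+1)\mid V\}\le1/(i+1)$ together with its analogue for $1-V$. Jensen's inequality gives
$$E\,\mathrm{kl}\big(V,E(V\mid\mathcal G_i)\big)\le\log E\Big\{\frac{V^2}p+\frac{(1-V)^2}{1-p}\Big\}\le\log\frac{i+2}{i+1}.$$
By the chain rule, for $m\le n$ the expected relative entropy of $\pi_n$ with respect to $\pi_m$ is at most $\log\frac{n+1}{m+1}$. Also,
$$E(W_n-W_m)^2=2\big(1-\sqrt{m/n}\big)Es(V).$$
We pass from $\nu_n$ to $\nu_m$ through $P(W_m\in\cdot\mid\mathcal G_n)$ and apply Pinsker's inequality. For the bounded Lipschitz distance, this gives
$$E\,d_{BL}(\nu_n,\nu_m)\le\big(1-\sqrt{m/n}\big)^{1/2}+\Big(2\log\frac{n+1}{m+1}\Big)^{1/2}.$$

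Since $\overline X_n\to V$ a.s., the pair $(V,\nu_n)$ thus converges in distribution to $\pi(dx)N(x,d\rho)$ along the full sequence. To conclude, apply (a) and approximate $x\mapsto P(H\mid V=x)$ in $L^1(\pi)$ by continuous functions. □

We now construct the prior. Let $\kappa$ be a smooth, even, positive definite function which is nonincreasing on $[0,\infty)$, vanishes outside $[-1,1]$, and has $\kappa(0)=1$. A normalized self-convolution of an even unimodal bump will do. For $i\ge1$ define
$$\kappa_i(z)=\int_{2^{i-1}}^{2^i}\kappa(vz)\frac{dv}v,\qquad\omega_i(z)=-z\kappa_i'(z)=\kappa(2^{i-1}z)-\kappa(2^iz)\ge0.$$
Then $\kappa_i(0)=\log2$, and both $\kappa_i$ and $\omega_i$ vanish for $|z|\ge2^{1-i}$.

On an auxiliary space with probability $\mathbb P$, let $g_1,g_2,\dots$ be independent centered stationary Gaussian processes with smooth paths and covariances $\kappa_1,\kappa_2,\dots$ We write $\mathbb E_l$ for conditional expectation given $g_1,\dots,g_l$.

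Choose $C^1$ functions $\tau_i:[0,1]\to[0,1]$ such that
$$\tau_i^2\le1-i^{-1/4},\qquad|\tau_i'|\le i,\qquad\tau_i^2\to\theta\quad\lambda\text{-a.e.}\tag{4}$$
To obtain them, take a sequence of $[0,1]$-valued $C^1$ functions which starts with $0$ and converges a.e. to $\sqrt\theta$. Repeat its terms until the derivative bound holds, and multiply the $i$-th term by $(1-i^{-1/4})^{1/2}$. Now set
$$H_l=\sqrt2\sum_{i\le l}\tau_ig_i,\qquad e_l=\exp\big(H_l-\tfrac12\mathbb EH_l^2\big),\qquad M_l(dx)=e_l(x)\,\lambda(dx).$$

Let $\mathcal I_l$ be the partition of $[0,1]$ into dyadic intervals of length $2^{-l}$, and put
$$\|\mu\|_l=\Big(\sum_{I\in\mathcal I_l}\mu(I)^2\Big)^{1/2},\qquad r_l=6\sum_{i\ge l}2^{-\sqrt i/6}=O\big(2^{-\sqrt l/7}\big).$$
We shall use twice the symmetrization inequality
$$\mathbb E\Big|\sum_j(Y_j-\mathbb EY_j)\Big|\le2\,\mathbb E\Big(\sum_j|Y_j|^2\Big)^{1/2},\tag{5}$$
valid for independent integrable vectors $Y_j$ in a Euclidean space.

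**Lemma 4.** *Almost surely, $M_l$ converges weakly to a nonatomic measure $M=M_\infty$, and $\mathbb EM=\lambda$. For each bounded Borel $f:[0,1]\to\mathbb R^d$ one has $M_l(f)\to M(f)$ a.s., and for $1\le l\le L\le\infty$,*
$$\mathbb E|M_L(f)-M_l(f)|\le r_l\sup|f|,\qquad\mathbb E\|M_L\|_l\le r_l.\tag{6}$$
*For each Borel set $B$ with $\lambda(B)>0$, one has $M(B)>0$ a.s.*

*Proof.* Let $\epsilon=i^{-1/4}$ and $\alpha=1+\epsilon/2\le3/2$. By (4),
$$\mathbb Ee_i(x)^\alpha\le2^{\alpha(\alpha-1)(1-\epsilon)i}\le2^{(\alpha-1)i-\sqrt i/4}.$$
Jensen's inequality then gives
$$\mathbb E\|M_i\|_i\le\Big(\sum_{I\in\mathcal I_i}\mathbb EM_i(I)^\alpha\Big)^{1/\alpha}\le2^{-\sqrt i/6}.$$

Split $\mathcal I_i$ into three classes according to the position of the interval modulo 3. Within a class, the vectors $\int_If\,dM_i$ are independent given $g_1,\dots,g_{i-1}$, with conditional means $\int_If\,dM_{i-1}$. By (5),
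$$\mathbb E|M_i(f)-M_{i-1}(f)|\le6\cdot2^{-\sqrt i/6}\sup|f|.$$
Thus the martingale $M_l(f)$ converges a.s. and in $L^1$. A countable dense set of continuous $f$ yields the weak limit $M$. The identity $\mathbb E_lM(f)=M_l(f)$ extends from continuous to bounded Borel $f$ by a monotone class argument. Hence $\mathbb EM=\lambda$ and $M_l(f)\to M(f)$.

Summing over $i>l$ proves the first bound in (6). For the second, take $f$ to be the vector of indicators of the intervals of $\mathcal I_l$, and add the bound for $\mathbb E\|M_l\|_l$. Every atom of $M$ has mass at most $\|M\|_l$ for all $l$, so $M$ has no atoms.

Finally, each $e_l$ is bounded above and below by positive random constants. So $\{\limsup_lM_l(B)>0\}$ is a tail event of $(g_i)$. It has positive probability when $\lambda(B)>0$, and hence probability one. □

The last lemma says that the posteriors built from these measures nearly satisfy (3). Write
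$$p_{n,k}(x)=\binom nkx^k(1-x)^{n-k},\qquad u_{n,k}(x)=\sqrt n\,(k/n-x).$$
Let $\mu$ be a finite measure on $[0,1]$ that charges $(0,1)$. Dropping the indices $n,k$, put
$$Z=\mu(p),\qquad q(dx)=p(x)\,\mu(dx)/Z,\qquad\rho=q\circ u^{-1}.$$
If $\mu$ is the prior, $\rho$ is the value of $\nu_n$ on $\{\overline X_n=k/n\}$.

Let $l=\lfloor\frac14\log_2n\rfloor$ and $L=\lfloor n^{1/8}\rfloor$, with $n$ large enough that $1\le l<L$. Define the symmetric function
$$\Theta_n(x,y)=\sum_{l<i\le L}\tau_i(x)\tau_i(y)\,\omega_i(x-y)\in[0,1].$$
For $\varphi,f_1,\dots,f_r\in C_c^\infty(\mathbb R)$, set
$$T_{n,k}(\mu)=Z\Big\{G(\rho)\,q\big(u\varphi(u)-s\varphi'(u)\big)-\iint\Theta_n(x,y)\,s(x)\,[\varphi,\psi_\rho]\big(u(x),u(y)\big)\,q(dx)\,q(dy)\Big\}.$$

**Lemma 5.** *Let $\chi:[0,1]\to[-1,1]$ and $A_n=\sum_{k=0}^n\chi(k/n)\,T_{n,k}(M_L)$. Then*
$$\mathbb E|A_n|\le c\,(n^{-1/4}+r_l),$$
*where $c$ depends only on $\kappa,\varphi,f_1,\dots,f_r$.*

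*Proof.* The value of $c$ may change from line to line. We bound $\mathbb E_lA_n$ and $A_n-\mathbb E_lA_n$ separately.

The first bound uses integration by parts followed by symmetrization, as in Aomoto's treatment of Selberg's integral [2]. Fix $k$, take $\mu=M_L$, and let $\Phi=s\,\varphi(u)\,p$. Then $\Phi(0)=\Phi(1)=0$. Since $sp'=\sqrt n\,up$ and $u'=-\sqrt n$,
$$n^{-1/2}\Phi'=\{u\varphi(u)-s\varphi'(u)+n^{-1/2}s'\varphi(u)\}\,p.\tag{7}$$

The process $H_L-H_l$ has covariance $\Gamma(x,y)=2\sum_{l<i\le L}\tau_i(x)\tau_i(y)\kappa_i(x-y)$. By (4), $\partial_x\Gamma$ is bounded and, for $x\ne y$,
$$\Big|\partial_x\Gamma(x,y)+\frac{2\Theta_n(x,y)}{x-y}\Big|\le2L^2.\tag{8}$$

Let $q^x$ and $\rho^x$ be the measures $q$ and $\rho$ built from $e^{\Gamma(x,y)}M_L(dy)$. For bounded measurable $\Psi$, the Cameron–Martin formula gives
$$\mathbb E_l\{e_L(x)\Psi(q)\}=e_l(x)\,\mathbb E_l\Psi(q^x).\tag{9}$$
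Direct differentiation gives
$$\partial_xG(\rho^x)=\int\partial_x\Gamma(x,y)\,\psi_{\rho^x}(u(y))\,q^x(dy).$$
Apply (9), integrate by parts in $x$, and apply (9) again. The result is
$$\begin{aligned}\mathbb E_l\{M_L(\Phi')G(\rho)\}&=\int_0^1\Phi'(x)\,e_l(x)\,\mathbb E_lG(\rho^x)\,dx\\&=-\int_0^1\Phi(x)\,e_l'(x)\,\mathbb E_lG(\rho^x)\,dx\\&\quad-\mathbb E_l\Big\{Z\iint\partial_x\Gamma(x,y)\,s(x)\,\varphi(u(x))\,\psi_\rho(u(y))\,q(dx)\,q(dy)\Big\}.\end{aligned}$$

In the last term, replace $-\partial_x\Gamma$ by $2\Theta_n/(x-y)$. By (8), the error is at most $cL^2M_l(p)$. After symmetrization in $x$ and $y$, the integrand becomes $\Theta_n(x,y)$ times
$$\frac{s(x)\varphi(u(x))\psi_\rho(u(y))-s(y)\varphi(u(y))\psi_\rho(u(x))}{x-y}.$$
Since $s$ is Lipschitz and $u(y)-u(x)=\sqrt n(x-y)$, this quotient differs from $\sqrt n\,s(x)[\varphi,\psi_\rho](u(x),u(y))$ by at most $c$. Dividing by $\sqrt n$ and using (7), we get
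$$|\mathbb E_lT_{n,k}(M_L)|\le c\,n^{-1/2}\int_0^1p_{n,k}\,(L^2e_l+|e_l'|)\,d\lambda.$$

Now $e_l'=e_l\,\{H_l'-\mathbb E(H_lH_l')\}$, so the Cameron–Martin formula gives $\mathbb E|e_l'(x)|=\mathbb E|H_l'(x)|\le c\,2^l$. Since $\sum_kp_{n,k}=1$,
$$\mathbb E|\mathbb E_lA_n|\le c\,n^{-1/2}(L^2+2^l)\le c\,n^{-1/4}.\tag{10}$$

We turn to the fluctuations. One can write $T_{n,k}(\mu)=Z\int F\,dq^{\otimes(r+2)}$, where $F$ does not depend on $\mu$ and $|F|\le c$. If $\tilde\mu\le\mu$, then $q\ge(\tilde Z/Z)\tilde q$. It follows that
$$|T_{n,k}(\mu)|\le c\,\mu(p_{n,k}),\qquad|T_{n,k}(\mu)-T_{n,k}(\tilde\mu)|\le c\,(\mu-\tilde\mu)(p_{n,k}).$$

For $I\in\mathcal I_l$, let $I^*$ be the union of $I$ and its neighbours, and put
$$Y_I=\sum_{k:\,k/n\in I}\chi(k/n)\,T_{n,k}(M_L|_{I^*}).$$
Then $|Y_I|\le c\,M_L(I^*)$. If $k/n\in I$ and $x\notin I^*$, then $|x-k/n|\ge2^{-l}$. Chebyshev's inequality for the binomial law therefore gives
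$$\mathbb E\Big|A_n-\sum_IY_I\Big|\le c\,4^l/n\le c\,n^{-1/2}.$$

For $i>l$, the covariance of $g_i$ vanishes at distances of at least $2^{-l}$. So the $Y_I$ whose positions agree modulo 4 are independent given $g_1,\dots,g_l$. By (5) and (6),
$$\mathbb E\Big|\sum_I(Y_I-\mathbb E_lY_I)\Big|\le c\,\mathbb E\|M_L\|_l\le c\,r_l.$$
The last two displays and (10) prove the lemma. □

*Proof of Theorem 1.* We show that $\pi=M/M(1)$ works for $\mathbb P$-almost every realization. Its stated properties follow from Lemma 4, applied to the $B_j$ and to the rational intervals. Only the convergence remains to be proved.

Define a finite measure on $[0,1]\times\mathcal P$ by
$$Q_n^\mu=\sum_{k=0}^nZ_{n,k}\,\delta_{(k/n,\,\rho_{n,k})},$$
where $Z_{n,k}$ and $\rho_{n,k}$ are built from $\mu$. Under the prior $\pi$, the law of $(\overline X_n,\nu_n)$ is $Q_n^M/M(1)$. Hoeffding's inequality gives constants $c_d$ such that
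$$\int\rho(|z|^d)\,dQ_n^\mu=\mu\Big(\sum_kp_{n,k}|u_{n,k}|^d\Big)\le c_d\,\mu(1).\tag{11}$$
Thus $(Q_n^M)$ and $(Q_n^{M_L})$ are a.s. bounded and tight. Their first marginals converge weakly to $M$.

Fix $\eta\in C_c^\infty(\mathbb R)$ equal to 1 near the origin. Let $\varphi$ and the $f_j$ range over the countable family $z^d\eta(z/m)$, with integers $d\ge0$ and $m\ge1$. Let $\chi$ range over the powers of $x$. Put
$$n_m=\lceil e^{\sqrt m}\rceil,\qquad\epsilon_j=\sup_{i\ge j}|\tau_i^2-\tau_j^2|.$$
The following hold almost surely, for all these choices at once.

1. $\tau_j^2\to\theta$ $M$-a.e., and $M_L(\epsilon_j)\to M(\epsilon_j)$ as $n\to\infty$ for every $j$.
2. $A_{n_m}\to0$.
3. $n\|M_L\|_L\to0$.
4. $Q_n^{M_L}(\chi G)-Q_n^M(\chi G)\to0$.

Property 1 follows from (4) and Lemma 4. Property 2 holds because the bound in Lemma 5 is summable along $(n_m)$. Property 3 follows from (6), since $\sum_nnr_L<\infty$.

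For property 4, note that the map $(Z,y_1,\dots,y_r)\mapsto Z\prod_j(y_j/Z)$ has bounded gradient on the convex cone $\{Z>0,\ |y_j|\le Z\sup|f_j|\}$. Apply this with $Z=\mu(p)$ and $y_j=\mu(pf_j(u))$. By (6), the difference in property 4 has $L^1$ norm at most $c(n+1)r_L$, which is summable.

Fix such a realization. We next replace $\Theta_n$ by a function of one variable. One has
$$\sum_{l<i\le L}\omega_i(z)=\kappa(2^lz)-\kappa(2^Lz),$$
and $|\tau_i(x)-\tau_i(y)|\le i2^{1-i}$ whenever $\omega_i(x-y)\ne0$. Hence, if $j\le l$ and $2^{-L}\le|x-y|\le n^{-1/3}$,
$$|\Theta_n(x,y)-\tau_j^2(x)|\le\epsilon_j(x)+l2^{1-l}+1-\kappa(n^{-1/12}).\tag{12}$$

The other pairs $(x,y)$ are negligible. Take $\mu=M_L$. Chebyshev's inequality gives
$$\sum_kZ_{n,k}\,q_{n,k}^{\otimes2}\big(|x-y|>n^{-1/3}\big)\le2n^{-1/3}M_L(1)\to0.$$
A probability is at most its square root, and $p_{n,k}\le1$. So property 3 gives
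$$\sum_kZ_{n,k}\,q_{n,k}^{\otimes2}\big(|x-y|<2^{-L}\big)\le(n+1)\,M_L^{\otimes2}\big(|x-y|<2^{-L}\big)^{1/2}\le\sqrt3\,(n+1)\|M_L\|_L\to0.$$

For a function $\vartheta$ on $[0,1]$, put
$$F_\vartheta(x,\rho)=G(\rho)\,\rho\big(z\varphi-s(x)\varphi'\big)-\vartheta(x)\,s(x)\,B_\rho(\varphi,\psi_\rho).$$
In $T_{n,k}$, replace $\Theta_n(x,y)$ by $\tau_j^2(x)$, using (12) and the two bounds after it. Then replace the Lipschitz functions $s$ and $\tau_j^2s$ by their values at $k/n$. For fixed $j$, the second replacement costs $O(n^{-1/2})$ after summing over $k$. We obtain
$$\limsup_n\big|A_n-Q_n^{M_L}(\chi F_{\tau_j^2})\big|\le c\,M(\epsilon_j),$$
with $c$ independent of $j$.

Let $Q$ be a limit point of $Q_n^{M_L}$ along $(n_m)$, and disintegrate it as $M(dx)Q_x(d\rho)$. The function $\chi F_{\tau_j^2}$ is bounded and continuous, so property 2 yields $|Q(\chi F_{\tau_j^2})|\le cM(\epsilon_j)$. Letting $j\to\infty$ and using property 1, we get $Q(\chi F_\theta)=0$. Since $\chi$ is an arbitrary power,
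$$\int F_\theta(x,\rho)\,Q_x(d\rho)=0\qquad\text{for }M\text{-a.e. }x.$$

By (11) and lower semicontinuity, for $M$-a.e. $x$ all the integrals $\int\rho(|z|^d)\,Q_x(d\rho)$ are finite. The functions $z^d\eta(z/m)$ and their first derivatives are bounded by a polynomial, uniformly in $m$. So the cutoffs can be removed by dominated convergence. Thus, for $M$-a.e. $x$, the law $Q_x$ satisfies (3) with $t=\theta(x)$ and $\sigma^2=s(x)>0$. Lemma 2 gives
$$Q(dx,d\rho)=M(dx)\,\mathcal L\big(\theta(x),s(x)\big)(d\rho).$$

Hence $Q_n^{M_L}\to Q$ along $(n_m)$. The functions $\chi G$ form a countable multiplicative class which contains 1 and separates the points of $[0,1]\times\mathcal P$, so they determine finite measures. By property 4 and tightness, $Q_{n_m}^M\to Q$ as well. Lemma 3(b) completes the proof. □

We can now describe all the Gaussian limits of $C_n$.

**Theorem 6.**

(a) *Let $\pi$ be any prior, and suppose $C_n\to\mathcal N(A,\Sigma)$ stably for some real random variables $A$ and $\Sigma\ge0$. Then $A=0$ and $\Sigma=\theta(V)V(1-V)$ a.s., for some Borel $\theta:[0,1]\to[0,1]$.*

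(b) *Let $\theta:[0,1]\to[0,1]$ be any Borel function and $\pi$ a prior given by Theorem 1. Then* (1) *holds. More precisely,*
$$\big(C_n,\ n\operatorname{var}(V\mid\mathcal G_n)\big)\longrightarrow\mathcal N\big(0,\theta(V)s(V)\big)\otimes\Lambda\quad\text{stably}.$$
*Here $\Lambda$ is the gamma law with shape $1/\theta(V)-1$ and scale $\theta(V)s(V)$. It is read as $\delta_{s(V)}$ if $\theta(V)=0$, and as $\delta_0$ if $\theta(V)=1$.*

*Proof.* For any prior, $\sup_nEC_n^4\le\sup_nEW_n^4<\infty$.

(a) Write $N=\mathcal N(A,\Sigma)$. By Lemma 3(a), $E(I_HN(f))=E(P(H\mid V)N(f))$ for all $H\in\mathcal A$ and all bounded continuous $f$. So $N(f)=E(N(f)\mid V)$ a.s., and $A$ and $\Sigma$ are a.s. Borel functions of $V$.

Now let $H\in\sigma(V)$ and $Y_n=P(H\mid\mathcal G_n)$, so that $Y_n\to I_H$ in $L^2$. We have
$$E(Y_nC_n)=E(Y_nW_n),\qquad E(Y_nC_n^2)\le E(Y_nW_n^2).$$
Moreover, $E(W_n\mid V)=0$ and $E(W_n^2\mid V)=s(V)$. The fourth moment bound allows us to pass to the limit, giving
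$$E(I_HA)=0,\qquad E\{I_H(A^2+\Sigma)\}\le E\{I_Hs(V)\}.$$
Thus $A=0$ and $\Sigma\le s(V)$ a.s.

(b) The pair in question consists of the mean and the variance of $\nu_n$. Let $f_c$ be the identity function truncated at $\pm c$. Theorem 1 gives stable convergence of $(\nu_n(f_c),\nu_n(f_c^2))$. By the fourth moment bound, $\sup_nE|\nu_n(z^j)-\nu_n(f_c^j)|\to0$ as $c\to\infty$, for $j=1,2$. So the mean and variance of $\nu_n$ converge stably to those of the limiting measure. For the spectral measure of $\sigma J_t$, these are the independent variables $\sigma a_1$ and $\sigma^2b_1^2$. □

We close the section with two comments.

First, the same limits hold for every prior $\tilde\pi\ll\pi$. This is an instance of the transfer principle used in [3, 4]. On the canonical space, write $\tilde P=f(V)P$ with $f=d\tilde\pi/d\pi$. Under $\tilde P$, the expected total variation norm of the difference between the two posteriors is $E|f(V)-E(f(V)\mid\mathcal G_n)|$, which tends to 0. Also, stable convergence under $P$ implies stable convergence under $\tilde P$.

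Second, if $\theta>0$ everywhere, the prior in Theorem 1 is singular continuous. Otherwise its normalized absolutely continuous part would satisfy (1) by the first comment, while $C_n\to0$ in probability for that part by [3, Theorem 2].

## 4. Miscellaneous results

### 4.1. $k$-step predictions

Fix a binary word of length $k$ containing $a$ ones, and let $f(x)=x^a(1-x)^{k-a}$. The predictive probability that the next $k$ outcomes form this word is $E(f(V)\mid\mathcal G_n)$. The following complements [3, Corollary 6].

**Corollary 7.** *With $\theta$ and $\pi$ as in Theorem 1,*
$$\sqrt n\,\{f(\overline X_n)-E(f(V)\mid\mathcal G_n)\}\longrightarrow\mathcal N\big(0,\ \theta(V)f'(V)^2V(1-V)\big)\quad\text{stably}.$$

*Proof.* By Taylor's formula, the left side differs from $f'(\overline X_n)C_n$ by at most $n^{-1/2}\sup_{[0,1]}|f''|\,EW_n^2$ in $L^1$. Since $f'(\overline X_n)\to f'(V)$ a.s., Theorem 6 applies. □

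### 4.2. General state space

Let $(Z_n)$ be exchangeable with values in a measurable space, let $B$ be a measurable set, and put $X_n=I_B(Z_n)$. In [3, Subsection 4.2], the asymptotic behaviour of
$$R_n=\sqrt n\,\{E(X_{n+1}\mid X_1,\dots,X_n)-E(X_{n+1}\mid Z_1,\dots,Z_n)\}$$
is left open. Our construction shows that $R_n$ can have any of the limits in (1), even when the prior of the indicators is uniform.

**Corollary 8.** *For every Borel $\theta:[0,1]\to[0,1]$, there are an exchangeable sequence $(Z_n)$ in a compact metric space and a Borel set $B$ such that $V$ is uniform on $[0,1]$ and*
$$R_n\longrightarrow\mathcal N\big(0,\theta(V)V(1-V)\big)\quad\text{stably}.$$

*Proof.* Draw $\Pi=M/M(1)$ under the probability $M(1)\,d\mathbb P$. Given $\Pi$, draw exchangeable indicators $(X_n)$ with prior $\Pi$. The pairs $Z_n=(X_n,\Pi)$ are exchangeable. Let $B$ be the set where the first coordinate equals 1.

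The law of $V$ is $\mathbb EM=\lambda$, so $E(X_{n+1}\mid X_1,\dots,X_n)=(n\overline X_n+1)/(n+2)$. Hence $R_n$ differs by at most $n^{-1/2}$ from the variable $C_n$ computed with the prior $\Pi$. By the proof of Theorem 1, Theorem 6(b) holds conditionally on almost every $\Pi$. Integrating over $\Pi$ gives the result. □

## References

[1] Akhiezer N.I. (1965) *The Classical Moment Problem and Some Related Questions in Analysis*, Oliver and Boyd.

[2] Aomoto K. (1987) Jacobi polynomials associated with Selberg integrals, *SIAM J. Math. Anal.*, 18, 545–549.

[3] Berti P., Crimaldi I., Pratelli L. and Rigo P., Rate of convergence for predictive distributions of exchangeable indicators, preprint.

[4] Berti P., Crimaldi I., Pratelli L. and Rigo P. (2009) Rate of convergence of predictive distributions for dependent data, *Bernoulli*, 15, 1351–1367.

[5] Berti P., Pratelli L. and Rigo P. (2004) Limit theorems for a class of identically distributed random variables, *Ann. Probab.*, 32, 2029–2052.

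[6] Breuer J., Forrester P.J. and Smilansky U. (2007) Random discrete Schrödinger operators from random matrix theory, *J. Phys. A*, 40, F161–F168.

[7] Chhaibi R. and Najnudel J. (2019) On the circle, Gaussian multiplicative chaos and beta ensembles match exactly, arXiv:1904.00578.

[8] Dumitriu I. and Edelman A. (2002) Matrix models for beta ensembles, *J. Math. Phys.*, 43, 5830–5847.

[9] Fyodorov Y.V., Le Doussal P. and Rosso A. (2010) Freezing transition in decaying Burgers turbulence and random matrix dualities, *Europhys. Lett.*, 90, 60004.

[10] Kahane J.-P. (1985) Sur le chaos multiplicatif, *Ann. Sci. Math. Québec*, 9, 105–150.

[11] Rényi A. (1963) On stable sequences of events, *Sankhyā* A, 25, 293–302.

[12] Wu Y. and Verdú S. (2011) MMSE dimension, *IEEE Trans. Inform. Theory*, 57, 4857–4879.
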